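# A Short Proof of the Margin Condition for Inverse Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common basis of two matroids outweighs every other common basis by at least $\delta\ge0$ exactly when every cycle of its exchange graph has length at least $\delta$. Daumé, Khuller, Purohit and Sanders use this criterion to write inverse matroid intersection with a margin as a quadratic program of polynomial size. We give a short proof from the elementary properties of span. If exchanging along a cycle creates a circuit, then a minimum prefix sum over that circuit identifies a chord that shortens the cycle. The unique perfect matching lemma, averaging over cycles and duality are not needed. We also derive the quadratic program and the accompanying bounds for online learning.

## 1 Introduction

In an inverse optimization problem the solution is prescribed, and the weights must be changed as little as possible to make it optimal. Suppose, for example, that a parser scores the possible dependencies between the words of a sentence and returns the heaviest arborescence. When shown the correct parse, it should adjust its scores until that parse beats every other arborescence by a margin $\delta$. Written directly, this requirement has exponentially many constraints.

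Daumé, Khuller, Purohit and Sanders [7] showed that polynomially many constraints suffice, for arborescences and more generally for common bases of two matroids. Their central result [7, Lemma 2] expresses the margin requirement as a lower bound on the cycles of the exchange graph. The difficulty is that exchanging elements along a cycle need not produce a common basis. This paper gives a simpler way to deal with that difficulty.

### 1.1 Related Work

For $\delta=0$ the criterion is the negative cycle condition of Krogdahl and Fujishige [12]; see also Brezovec, Cornuéjols and Glover [3] and Schrijver [14, Section 41.3]. A common basis $B$ has margin $\delta$ exactly when it stays optimal after any one of its elements loses weight $\delta$. Any proof for $\delta=0$ therefore yields the general case, so we compare with those proofs as well as with [7].

The proof in [7] and the textbook proof [14, Lemma 41.5α and Theorem 41.5] treat an infeasible cycle in three steps.

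1. The unique perfect matching lemma [14, Theorem 39.13] supplies a second perfect matching on the vertices of the cycle. This lemma has its own proof, which orders a unique matching triangularly and then deduces independence.
2. The matchings are combined into a family of cycles. In [7] this is done by following an alternating cycle and counting windings. In [14] it is done by decomposing an Eulerian multigraph.
3. Summing lengths over the family shows that some smaller cycle still violates the bound.

Other routes are short once a min-max theorem is granted. One can start from Frank's weight-splitting theorem [10]. (Frank also has a note [11] on its proof, which we were unable to consult.) Alternatively, Chekuri, Rohwedder, Singer, Vondrák and Zenklusen [5, Lemma 22] decompose a cycle into feasible exchanges using Edmonds' integrality theorem for the common base polytope [9]. On both routes the quoted theorem carries the difficulty.

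### 1.2 Contribution and Techniques

We replace the three steps above by a single choice. Given a circuit in the exchanged set, we take the entering element of that circuit at which the prefix sum of the cycle is smallest. The circuit then supplies a chord, and one subtraction shows that this chord gives a smaller violating cycle. Both directions of the criterion follow from one two-line observation about circuits.

Several ingredients are old. The observation is the standard fact that a circuit and a cocircuit cannot share exactly one element. Our sufficiency argument is the usual one, with a proof of Brualdi's exchange bijection [4] written into it. Minimal cycles and their chords appear in [3, 7, 14], and in an unweighted setting in [1, Lemma 3.2]. Taking an extreme element of a circuit is a familiar way to show that a triangular exchange is feasible. Minimum prefix sums are the device behind the cycle lemma [8] and the gasoline puzzle, which Berger et al. [2] apply to budgeted optimization. Our contribution is to minimize the prefix sum *over the circuit*, which removes matchings from the hard direction. We do not know an earlier proof that does this.

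Section 2 states the problem, and Section 3 proves the observation about circuits. Section 4 proves the criterion and derives the quadratic program. Section 5 and Appendix A treat the two learning bounds of [7]. We do not revisit the separate formulations in [7] for matchings, flows and shortest paths.

## 2 Problem Description

Let $\mathbb M_1$ and $\mathbb M_2$ be matroids on a finite set $X$, let $B$ be a basis of both, and let $\delta\ge0$. Weights are arbitrary real numbers, and $w(Y)=\sum_{e\in Y}w(e)$.

**Definition 1 ($\delta$-Optimality).** The basis $B$ is *$\delta$-optimal* under $w$ if $w(B)-w(B')\ge\delta$ for every common basis $B'\ne B$.

**Definition 2 ($\delta$-Margin Inverse Matroid Intersection).** Given $w$, minimize $\|w'-w\|_2$ over the weights $w'$ under which $B$ is $\delta$-optimal.

## 3 Exchanges in a Single Matroid

A *circuit* is a minimal dependent set. A set *spans* an element if adding that element does not raise its rank. We use only the first properties of these notions: spanning is transitive, each element of a circuit is spanned by the others, and the bases are the spanning sets whose size equals the rank.

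Fix a matroid with basis $B$, and let $x\in B$. Call $e\in X$ a *substitute* for $x$ if $B-x+e$ is a basis. Thus $x$ is a substitute for itself, and all its other substitutes lie outside $B$.

**Lemma 1.** *A circuit that contains a substitute for $x$ contains a second one.*

*Proof.* The substitutes are exactly the elements not spanned by $B-x$. If $B-x$ spans all but one element of a circuit, then it spans the remaining element too. ∎

## 4 Matroid Intersection

**Definition 3 (Exchange Graph).** The directed graph $G=(X,A)$ has the following arcs, for $x\in B$ and $y\notin B$:

- $(x,y)$, if $y$ is a substitute for $x$ in $\mathbb M_1$;
- $(y,x)$, if $y$ is a substitute for $x$ in $\mathbb M_2$.

Put $l(x)=w(x)$ for $x\in B$ and $l(y)=-w(y)$ for $y\notin B$.

Cycles are simple and directed, and the *length* $l(C)$ of a cycle is the sum of $l$ over its vertices. This agrees with [7], where each arc carries the length of its tail. For every $B'\subseteq X$,
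$$w(B)-w(B')=l(B\triangle B').\tag{1}$$
Interchanging the two matroids reverses all arcs and preserves the vertex sets and lengths of cycles.

**Theorem 1 (Matroid Intersection $\delta$-Optimality Condition).** *The common basis $B$ is $\delta$-optimal if and only if every cycle of $G$ has length at least $\delta$.*

*Proof.* **Sufficiency.** Let $B'\neq B$ be a common basis. Work in $\mathbb M_1$, start with the basis $J=B'$, and process the elements $x\in B\setminus B'$ in turn. The circuit in $J+x$ contains $x$, so by Lemma 1 it contains another substitute $y$ for $x$, and $y\in J\setminus B$. Record the arc $(x,y)$ and replace $J$ by $J+x-y$, which spans $y$ and so is again a basis.

A removed element never returns, so the recorded arcs match $B\setminus B'$ bijectively to $B'\setminus B$. In the same way, $\mathbb M_2$ gives a matching directed back. Together these arcs partition the nonempty set $B\triangle B'$ into cycles. Each has length at least $\delta\ge0$, so (1) gives $w(B)-w(B')\ge\delta$.

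**Necessity.** Suppose some cycle has length less than $\delta$. Choose such a cycle
$$C=(x_1,y_1,\dots,x_k,y_k),\qquad x_1,\dots,x_k\in B,$$
with the fewest vertices, and put $B'=B\triangle V(C)$. Then $B'\ne B$, $|B'|=|B|$, and $w(B)-w(B')=l(C)<\delta$. It remains to show that $B'$ is independent in both matroids. By symmetry we need only consider $\mathbb M_1$.

Suppose $B'$ contains a circuit $D$ of $\mathbb M_1$. Since $B$ is independent, $D$ contains some $y_i$. Define the prefix sums
$$p_i=l(x_1)+l(y_1)+\dots+l(y_{i-1})+l(x_i).$$
*Among the indices $i$ with $y_i\in D$, take the first one that minimizes $p_i$.*

The element $y_i$ is a substitute for $x_i$, so $D$ contains a second substitute by Lemma 1. As $x_i\notin B'$, that substitute lies in $B'\setminus B$, and so it is some $y_j$ with $j\ne i$. The arc $(x_i,y_j)$ and the part of $C$ from $y_j$ to $x_i$ form a cycle $C'$ that omits $y_i$.

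- If $j<i$, then $p_j>p_i$, and $l(C')=p_i-p_j<0\le\delta$.
- If $j>i$, then $p_j\ge p_i$, and $l(C')=l(C)-(p_j-p_i)<\delta$.

Either case contradicts the choice of $C$. ∎

**Remark.** Lemma 2 of [7] is printed as excluding cycles of length *at most* $\delta$. Its necessity proof and the quadratic program use *less than* $\delta$, as we do, and this is the reading consistent with Definition 1. To see this, let both matroids on $\{x,y\}$ have bases $\{x\}$ and $\{y\}$, with $w(x)-w(y)=\delta$. Then $\{x\}$ is $\delta$-optimal and the only cycle has length exactly $\delta$.

The version with both inequalities strict also holds: all weight gaps exceed $\delta$ if and only if all cycle lengths do. Since $X$ is finite, this is Theorem 1 with margin $\delta+\varepsilon$ for small $\varepsilon>0$.

### 4.1 Lower bounding cycles

We encode the cycle condition with the distance variables of [7]. It is enough to measure distances from a set that meets every cycle.

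**Lemma 2.** *Let $(V,A)$ be a directed graph with arc lengths $l_{uv}$, let $\delta\ge0$, and let $S\subseteq V$ meet every cycle. All cycles have length at least $\delta$ if and only if there are real numbers $d_{sv}$, for $s\in S$ and $v\in V$, such that*
$$
\begin{aligned}
d_{sv}&\le l_{sv} && (s\in S,\ (s,v)\in A),\\
d_{sv}&\le d_{su}+l_{uv} && (s\in S,\ (u,v)\in A),\\
d_{ss}&\ge\delta && (s\in S).
\end{aligned}\tag{2}
$$

*Proof.* **If.** Follow a cycle $C$ from one of its vertices $s\in S$. Chaining the inequalities gives $\delta\le d_{ss}\le l(C)$.

**Only if.** Fix $s\in S$ and put $K=\delta+\sum_{a\in A}|l_a|$. Add a new source with an arc to every $v\in V$, of length $l_{sv}$ if $(s,v)\in A$ and of length $K$ otherwise. There are no negative cycles, so the distance $d_{sv}$ from the source to $v$ is finite and is attained by a simple path. These distances satisfy the first two lines of (2).

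Consider a simple path from the source to $s$. If it starts with a copy of an arc $(s,v)$, it has the length of a cycle through $s$. Otherwise its length is at least $K-\sum_a|l_a|=\delta$. Hence $d_{ss}\ge\delta$. ∎

### 4.2 Putting it together

The arcs of $G$ do not depend on the weights, and every cycle of $G$ meets $B$. Theorem 1 and Lemma 2 therefore give the following formulation.

**Corollary 1.** *Let $B\subseteq S\subseteq X$. The $\delta$-margin inverse matroid intersection problem is solved exactly by the convex quadratic program*
$$\min_{w',\,d}\ \sum_{e\in X}\bigl(w'(e)-w(e)\bigr)^2\qquad\text{subject to (2) on } G,$$
*where $l_{uv}$ stands for $w'(u)$ if $u\in B$ and for $-w'(u)$ otherwise.*

The choice $S=X$ is the program of [7]. The choice $S=B$ has $O(|B||X|)$ variables and $O(|B|^2|X|)$ constraints, because $|A|\le2|B||X|$.

### 4.3 Maximum Weight Arborescence

Spanning arborescences with a given root are the common bases of a graphic matroid and a partition matroid. In a graph with $n$ vertices and $m$ edges we have $|B|=n-1$ and $|X|=m$. Taking $S=B$ gives $O(mn)$ variables and $O(mn^2)$ constraints, compared with $O(m^2)$ and $O(m^2n)$ in [7].

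## 5 Application: Online learning for structured prediction

The learner of [7] starts from $\theta_1=0$. In round $t$ it receives an instance with finitely many feasible outputs $y$, their feature vectors $\phi_t(y)$, and a correct output $y_t$. Its prediction incurs a loss $\delta_t\in[0,\Lambda]$. Write $\Delta^t_y=\phi_t(y_t)-\phi_t(y)$. The new parameter vector $\theta_{t+1}$ solves
$$\min_\theta\ \tfrac12\|\theta-\theta_t\|^2\qquad\text{subject to}\qquad\theta\cdot\Delta^t_y\ge\delta_t\quad(y\ne y_t).\tag{3}$$
When the outputs are common bases and features add over elements, the element weights are linear in $\theta$. Section 4 then expresses (3) in polynomial size.

Let $\alpha^t_y\ge0$ be optimal Lagrange multipliers for (3). The hinge loss in round $t$ is
$$\mathcal H_t=\max\Bigl\{0,\ \max_{y\ne y_t}\bigl(\delta_t-\theta_t\cdot\Delta^t_y\bigr)\Bigr\}.$$
The next two statements are Theorems 1 and 2 of [7], which adapt Crammer's analysis [6]. Appendix A obtains them, with the same constants, by Novikoff's perceptron argument [13].

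**Theorem 2 (Convergence).** *If $\theta^*\cdot\Delta^t_y\ge\delta^*>0$ for all $t$ and all $y\ne y_t$, then*
$$\sum_{t=1}^T\sum_{y\ne y_t}\alpha^t_y\le2\Lambda\left(\frac{\|\theta^*\|}{\delta^*}\right)^2.$$

**Theorem 3 (Total Loss).** *If in addition $\|\phi_t(y)\|\le R$ for all $t$ and $y$, then*
$$\sum_{t=1}^T\mathcal H_t\le8\Lambda\left(\frac{R\|\theta^*\|}{\delta^*}\right)^2.$$

## A Proofs of the Learning Bounds

*Proof of Theorem 2.* Program (3) is feasible, since $(\Lambda/\delta^*)\theta^*$ satisfies its constraints. Put $v_t=\theta_{t+1}-\theta_t$, $a_t=\sum_y\alpha^t_y$ and $a=\sum_t a_t$. The Karush–Kuhn–Tucker conditions give $v_t=\sum_y\alpha^t_y\Delta^t_y$, with $\theta_{t+1}\cdot\Delta^t_y=\delta_t$ whenever $\alpha^t_y>0$. Hence $\theta^*\cdot v_t\ge\delta^*a_t$, and
$$\|\theta_{t+1}\|^2-\|\theta_t\|^2=2\theta_{t+1}\cdot v_t-\|v_t\|^2\le2\delta_ta_t\le2\Lambda a_t.$$
Summing both inequalities over $t$ and applying Cauchy–Schwarz gives
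$$\delta^*a\le\theta^*\cdot\theta_{T+1}\le\|\theta^*\|\sqrt{2\Lambda a}.$$
Thus $a\le2\Lambda(\|\theta^*\|/\delta^*)^2$. ∎

*Proof of Theorem 3.* Every $\Delta^t_y$ has norm at most $2R$, so $\|v_t\|\le2Ra_t$. Since $\theta_{t+1}$ is feasible for (3),
$$\delta_t-\theta_t\cdot\Delta^t_y\le v_t\cdot\Delta^t_y\le4R^2a_t\qquad(y\ne y_t).$$
Therefore $\sum_t\mathcal H_t\le4R^2a$, and Theorem 2 gives the bound. ∎
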